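# How Irregular Is Agentic Safety Across Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task agent must infer behavior on new tasks from behavior on old ones, and safety appears to make this harder. Slutzky et al. (2026) formalized the phenomenon in linear-quadratic control. For symmetric, commuting systems with a stability margin, they bounded from below the ratio between the Lipschitz constants of the task-to-controller mappings with and without $H_\infty$-robustness. Their bound is finite and can be smaller than one. We prove that the ratio is *infinite* for almost every system of dimension $m\ge3$, with no commutativity, margin or alignment condition. For generic small state matrices, we show that the Hölder exponent of the safe mapping lies between $1/(2m)$ and $1/m$. On an explicit open set of systems, we show that *every* choice of $H_\infty$-optimal gains fails to be Lipschitz. These results yield a lower bound on the imitation error of Lipschitz students that holds regardless of the number of training tasks.

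## 1 Introduction

An agent that receives its task at test time implements a mapping from tasks to behaviors. When it is trained by imitation, it sees this mapping on some tasks and must fill in the rest. How well it can do so depends on the regularity of the teacher's mapping. It is therefore natural to ask what a safety requirement does to that regularity.

Slutzky et al. (2026) studied this question in linear-quadratic control. There, a task is a state cost matrix $Q$. The unsafe teacher $K_{\rm unsafe}(Q)$ is the Linear-Quadratic Regulator (LQR), and the safe teacher $K_{\rm safe}(Q)$ is the canonical $H_\infty$-optimal controller. Their main theorem gives a lower bound on $\mathrm{Lip}(K_{\rm safe})/\mathrm{Lip}(K_{\rm unsafe})$, and to our knowledge it is the strongest such comparison available. It requires the system matrices to be symmetric and to commute, which for $m\ge2$ confines it to a set of measure zero. The authors left open whether its assumptions can be relaxed, and whether its coefficient can be made larger than one.

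In this paper we show that the two mappings typically belong to different regularity classes. The unsafe mapping is always Lipschitz (Lemma 1). In contrast:

1. The safe mapping has **infinite Lipschitz constant** whenever $m\ge3$, the state matrix is invertible, and the disturbance can reach every state (Theorem 1). The same holds for every system treated by Slutzky et al. whose noise matrix has rank at least two (Proposition 1).
2. The irregularity **grows with dimension**. For generic small state matrices, the Hölder exponent is at most $1/m$, and this is tight up to a factor of two (Theorem 2).
3. On an open set of systems, **no choice of optimal gains** is Lipschitz (Theorem 3).

It is classical that Riccati equations become singular when a closed-loop eigenvalue reaches the unit circle. This alone does not settle the question, because the robustness level is re-optimized for each task, and re-optimization can cancel the singularity entirely (Section 4.2). We construct tasks at which several modes are critical at once. One mode then holds the robustness level fixed while another exhibits the singularity.

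### 1.1 Paper Organization

Section 2 fixes the setting, and Section 3 states the results with proof sketches. Section 4 works out two examples. Sections 5, 6 and 7 contain limitations, related work and conclusions. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\eta^*$ for the conjugate transpose. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Lipschitz constants $\mathrm{Lip}(\cdot)$ are taken with respect to $\|\cdot\|_F$. Constants, including those in $O(\cdot)$, may depend on the system.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

We adopt the setting of Slutzky et al. (2026). A *system* consists of $A,B,D,R\in\mathbb R^{m\times m}$ with $0<\|A\|_2<1$, $B\ne0$ and $R\succ0$. Its dynamics are
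$$x_{n+1}=Ax_n+Bu_n+Dw_n,\qquad x_0=0 .$$
The task space is $\Theta=\{Q\succeq0:\|Q\|_F\le1\}$, with interior $\Theta^\circ=\{Q\succ0:\|Q\|_F<1\}$. Throughout,
$$G:=BR^{-1}B^\top,\qquad W:=DD^\top,\qquad \beta:=\|B\|_2^2\|R^{-1}\|_2 .$$

For a gain $K$ with $\rho(A+BK)<1$, applied as $u_n=Kx_n$, let
$$J(K;Q):=\sup_{0\neq w\in\ell^2}\frac{\sum_n (x_n^\top Qx_n+u_n^\top Ru_n)}{\sum_n\|w_n\|_2^2},\qquad \gamma_\infty(Q)^2:=\inf_K J(K;Q).$$
A gain attaining the infimum is *optimal*.

The unsafe mapping $K_{\rm unsafe}$ sends $Q$ to its LQR gain. For $\gamma>\gamma_\infty(Q)$, the game Riccati equation yields a gain $K(Q;\gamma)$ (Appendix A). The safe mapping is this gain at the optimal level:
$$K_{\rm safe}(Q):=\lim_{\gamma\downarrow\gamma_\infty(Q)}K(Q;\gamma).$$

Slutzky et al. write $K(Q;\gamma_\infty(Q))$ directly. We use a limit because at $\gamma_\infty(Q)$ the strict stability and definiteness conditions cannot both hold. On every task used in our lower bounds the limit exists. It comes from the solution reached by Riccati iteration from zero, which is how their proofs identify it (see Lemmas 2 and 3). Our lower bounds do not depend on how $K_{\rm safe}$ is defined elsewhere.

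### 2.3 The Known Separation

Theorem 1 of Slutzky et al. (2026) makes three assumptions:

- **(S1)** $\|A\|_2<1/(1+\sqrt2+\sqrt2\beta)$.
- **(S2)** $A,B,D,R$ are symmetric and commute.
- **(S3)** An alignment condition holds. In particular, it provides a common eigenvector on which $A$, $B$ and $D$ are all nonzero.

With $\alpha\in(0,1]$ denoting their alignment factor, its conclusion is
$$\mathrm{Lip}(K_{\rm safe})\ge\frac{\alpha^3}{\|A\|_2(2+4\beta)}\,\mathrm{Lip}(K_{\rm unsafe}).\tag{1}$$

## 3 Theoretical Analysis

We measure irregularity as follows.

**Definition 1 (Singularity).** A mapping $f$ on $\Theta$ has a *singularity of order $k$* at $Q_0\in\Theta^\circ$ if there are $c>0$ and tasks $Q_t\in\Theta^\circ$ such that, for all small $t>0$,
$$\|Q_t-Q_0\|_F\le t^k/c\qquad\text{and}\qquad\|f(Q_t)-f(Q_0)\|_F\ge ct .$$

Such a mapping is not Hölder near $Q_0$ with any exponent above $1/k$. In particular, $\mathrm{Lip}(f)=\infty$ if $k>1$.

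### 3.1 Non-Degeneracy

In place of (S1)–(S3), our main theorem uses one condition. It fails only on a proper algebraic set, and it holds whenever $A$ and $D$ are invertible.

**Assumption 1 (Non-Degeneracy).** $A$ is invertible, and $[D,AD,\dots,A^{m-1}D]$ has rank $m$.

### 3.2 Upper Bound for the Lipschitz Constant of $K_{\rm unsafe}$

Lemma 1 bounds $\mathrm{Lip}(K_{\rm unsafe})$ without a stability margin. Under (S1), the corresponding bound of Slutzky et al. can be smaller. Our separation needs only finiteness.

**Lemma 1.** For every system, with $a:=\|A\|_2$ and $\nu:=1+\frac{\beta}{(1-a)(1-a^2)}$,
$$\mathrm{Lip}(K_{\rm unsafe})\le\frac{a\,\|B\|_2\|R^{-1}\|_2\,\nu^3}{1-a}.$$

*Proof sketch (full proof in Appendix B).* A combination of $\|x\|_2^2$ and the optimal cost-to-go decays along the closed loop, at a rate that is uniform over tasks. The difference of two Riccati solutions solves a linear equation governed by the two closed loops. ∎

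### 3.3 Infinite Separation between the Lipschitz Constants

Theorem 1 is our main result. It shows that the coefficient in (1) may be replaced by any finite number.

**Theorem 1.** Let $m\ge3$ and let Assumption 1 hold. Then $K_{\rm safe}$ has singularities of order $2$ at tasks of arbitrarily small norm. In particular,
$$\mathrm{Lip}(K_{\rm safe})=\infty\qquad\text{and}\qquad\mathrm{Lip}(K_{\rm unsafe})<\infty .$$

*Proof sketch (full proof in Appendix C).* Fix the robustness level and treat the task as a function of the Riccati solution $P$. Choose $P$ to maximize the determinant of the task. The first-order condition says that the worst-case closed loop is similar to an orthogonal matrix, so all $m$ of its eigenvalues lie on the unit circle.

Now decrease $P$ by an amount $t$ along one left eigenvector. This changes the gain at order $t$, but changes the task only at order $t^2$. At most two eigenvalues move, and they move inward. Since $m\ge3$, an eigenvalue remains on the circle, and it certifies that the fixed level is still optimal. ∎

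The condition $m\ge3$ cannot be dropped (Section 4.2). The randomly drawn systems in the linear-quadratic experiments of Slutzky et al. satisfy the hypotheses with probability one. The finite Lipschitz ratios reported there are thus sample estimates of an infinite quantity.

In the commuting case, neither invertibility nor $m\ge3$ is needed.

**Proposition 1.** Assume (S2) and (S3).

1. If $\operatorname{rank}D\ge2$, then $K_{\rm safe}$ has a singularity of order $2$.
2. If $m=1$, then $\mathrm{Lip}(K_{\rm safe})\ge(1+1/\|A\|_2)\,\mathrm{Lip}(K_{\rm unsafe})$. This coefficient always exceeds two.

*Proof sketch (full proof in Appendix D).* Diagonal tasks decouple into scalar problems. We tie the optimal levels of two of them and perturb one. ∎

### 3.4 Dependence on Dimension

The bound (1) is strongest when $A$ is small. Theorem 2 determines the Hölder exponent in that regime up to a factor of two.

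**Theorem 2.** Let $m\ge2$.

1. Fix $R$ and invertible $B,D$. For almost every $A_0$ there is $s_0>0$ such that, if $A=sA_0$ with $0<s<s_0$, then $K_{\rm safe}$ has a singularity of order $m$.
2. If $A$ and $D$ are invertible, then $K_{\rm safe}$ is well defined on $\Theta^\circ$, and is Hölder with exponent $1/(2m)$ on each compact subset of $\Theta^\circ$.

*Proof sketch (full proof in Appendix E).* For the first part, a triangular factorization of $W^{-1}A_0$ produces a task whose worst-case closed loop has a Jordan block of size at least $m/2$ on the unit circle. A Jordan chain of length $k<m$ yields a singularity of order $2k$. For the second part, monotonicity reduces the problem to perturbing the roots of a polynomial of degree $2m$. ∎

### 3.5 Arbitrary Optimal Teachers

Optimal gains need not be unique, so one might hope to restore regularity by choosing them differently. Call $K':\Theta\to\mathbb R^{m\times m}$ an *optimal teacher* if $K'(Q)$ is optimal for every $Q\in\Theta^\circ$ that admits an optimal gain.

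**Theorem 3.** Let $m\ge3$ and let $B,D$ be invertible. Suppose that $WG^{-1}A$ is not a multiple of the identity, and that
$$Q_\star:=\rho(WG^{-1}A)\,W^{-1}-A^\top G^{-1}A\in\Theta^\circ .$$
Then every optimal teacher has a singularity of order $2$ at $Q_\star$.

These hypotheses define an open set of systems. They hold for $A=sA_0$ and all small $s>0$, unless $WG^{-1}A_0$ is scalar or nilpotent. Indeed, the first term of $Q_\star$ is linear in $s$ and the second is quadratic.

*Proof sketch (full proof in Appendix F).* At $Q_\star$ every disturbance direction is worst-case, which forces the gain $-B^{-1}A$. We perturb as in Theorem 1, with a slight tilt. Because of the tilt, worst-case trajectories enter the direction in which the canonical gain moves at order $t$. Every optimal gain must agree with the canonical one along these trajectories. ∎

### 3.6 Consequence for Generalization across Tasks

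Let $\widehat K$ be a student with $\mathrm{Lip}(\widehat K)\le\ell$, where $\ell\ge1$.

**Corollary 1.**

1. Suppose $\widehat K=K_{\rm unsafe}$ on the training tasks, and every task is within distance $h$ of a training task. Then $\sup_\Theta\|\widehat K-K_{\rm unsafe}\|_F\le(\ell+\mathrm{Lip}(K_{\rm unsafe}))\,h$.
2. If $f$ has a singularity of order $k>1$, then $\sup_\Theta\|\widehat K-f\|_F\ge c'\ell^{-1/(k-1)}$, where $c'>0$ depends only on $f$.

*Proof.* The first part is the triangle inequality. For the second, the errors at $Q_0$ and $Q_t$ sum to at least $ct-\ell t^k/c$. Take $t=t_0\ell^{-1/(k-1)}$, with $t_0$ small and $t_0^{k-1}\le c^2/2$. The sum is then at least $ct/2$. ∎

With a fixed budget $\ell\ge\mathrm{Lip}(K_{\rm unsafe})$, denser training tasks therefore drive the unsafe error to zero, but not the safe error. Imitating the safe teacher to accuracy $\varepsilon$ requires $\ell=\Omega(1/\varepsilon)$ under Theorem 1 or 3, and $\ell=\Omega(\varepsilon^{-(m-1)})$ under the first part of Theorem 2.

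## 4 Examples

The formulas in this section can be checked with equation (3) and Lemma 3.

### 4.1 An Isotropic System

Let $m=3$, $A=I/4$ and $B=D=R=I$. Conditions (S1)–(S3) hold, and the coefficient in (1) is $2/3$.

Take $\gamma^{-2}=7$ and $P=\mathrm{Diag}(1-t,1,1)/8$ with small $t\ge0$. The worst-case closed loop is $\mathrm{Diag}(\frac1{1+3t},1,1)$, and
$$Q_t=\frac3{32}I-\frac{3t^2}{8(1+3t)}e_1e_1^\top,\qquad K_{\rm safe}(Q_t)=-\frac18I+\frac{t}{2(1+3t)}e_1e_1^\top .$$
The difference quotient between $Q_t$ and $Q_0$ is exactly $4/(3t)$.

This system also shows that Theorem 3 must exclude scalar $WG^{-1}A$. Here every task decouples in its own eigenbasis. By Appendices C.2–C.3 of Slutzky et al., an optimal gain is obtained by minimizing $(q+k^2)/(1-|1/4+k|)^2$ for each eigenvalue $q$. The minimizer is $k=-\min\{4q/3,1/4\}$. Applying this function spectrally gives a non-canonical optimal teacher that is Lipschitz.

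### 4.2 A Planar Rotation

Let $m=2$, $B=bI$ and $D=R=I$, and let $A$ be $a\in(0,1)$ times a rotation by $90^\circ$. Assumption 1 holds. For $Q\in\Theta^\circ$, let $\mu(Q)$ be the larger root of
$$(1-a^2)^2\mu^2-(1+a^2)\operatorname{Tr}(Q)\,\mu+\det Q=0 .$$
The discriminant is a positive definite quadratic form in $Q$, so $\mu$ is Lipschitz.

The matrix $H=\frac12((1+a^2)I-Q/\mu)$ satisfies $\det H=a^2$ and $a^2I\prec H\prec I$. Set $\gamma^{-2}=b^2+1/\mu$ and $P=\mu(I-H)$. For small $b$, this pair is admissible for all $Q\in\Theta^\circ$, and its task is $Q$. Its closed loop $H^{-1}A$ has trace zero and determinant one, hence eigenvalues $\pm i$. Therefore
$$K_{\rm safe}(Q)=-\tfrac b2A^{-\top}\big((1-a^2)\mu(Q)I-Q\big).$$
This is Lipschitz on $\Theta^\circ$, so Theorem 1 does not extend to $m=2$.

## 5 Limitations

First, we do not classify two-dimensional systems, or systems that violate Assumption 1. Among the systems covered by (1), the only ones for which we do not improve it have $m\ge2$ and $\operatorname{rank}D=1$.

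Second, Theorems 1 and 2 concern the canonical teacher. Theorem 3 covers all static linear teachers, but only on an open set of systems, and it does not cover controllers with memory.

Third, we follow Slutzky et al. in studying exactly optimal teachers and imitation error. A large imitation error need not cause a comparable loss of robustness: $K_{\rm safe}(Q_0)$ is suboptimal for $Q_t$ by only $O(\|Q_t-Q_0\|_F)$.

Fourth, Corollary 1 concerns worst-case tasks and Lipschitz students. It is not an information-theoretic bound, since a learner that knows the system can compute either mapping.

## 6 Related Work

The closest work is Slutzky et al. (2026), from which we take the setting and the question. The diagonal decoupling and the scalar gain formula used in Proposition 1 also appear there. Generalization across linear-quadratic tasks without an $H_\infty$ requirement is studied by Toso et al. (2026) and Bin Mohaya et al. (2026).

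Perturbation bounds for the LQR Riccati equation include those of Konstantinov et al. (1993), Mania et al. (2019), Jadbabaie et al. (2024) and Newton et al. (2026). Lemma 1 is an elementary result of this type that is uniform over $\Theta$.

The degeneracy of Riccati equations with eigenvalues on the stability boundary is classical (Lancaster and Rodman, 1995). Lemma 2 and Appendix E.2 adapt the relation between extremal solutions and spectral factorization developed by Engwerda et al. (1993). Continuity of $H_\infty$-optimal solutions under perturbations of frequency-domain data was studied by Smith (1990) and Peller and Young (1995). In our problem the system is fixed, only $Q$ varies, and the level is re-optimized. We are not aware of earlier results showing that singularities must occur under these constraints. Finally, Lidström and Rantzer (2015) and Bergeling et al. (2019) give closed-form optimal gains for structured systems, of the kind seen in Section 4.1.

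## 7 Conclusion

In dimension three and above, $H_\infty$-robustness almost always turns a Lipschitz task-to-controller mapping into a non-Lipschitz one. The effect can grow with dimension, and on an open set of systems no choice of optimal gains avoids it. A natural next question is how much robustness a teacher must give up in order to achieve a prescribed Lipschitz constant.

## A Theoretical Background

### A.1 Linear-Quadratic Control

**Fact 1** (Lancaster and Rodman, 1995). Let $(A,B)$ be stabilizable, $R\succ0$, $Q\succeq0$, and $(Q,A)$ detectable. Then
$$P=Q+A^\top P(I+GP)^{-1}A$$
has a unique solution $P\succeq0$, and $x^\top Px$ is the minimal noise-free cost from the state $x$. The LQR gain is
$$K=-R^{-1}B^\top P(I+GP)^{-1}A=-(R+B^\top PB)^{-1}B^\top PA .$$
The closed loop $F=A+BK=(I+GP)^{-1}A$ satisfies $\rho(F)<1$ and $P=Q+K^\top RK+F^\top PF$.

### A.2 $H_\infty$-Robust Control

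Write $\tau=\gamma^{-2}$, $\tau_\infty(Q)=\gamma_\infty(Q)^{-2}$ and $\Delta=G-\tau W$. By the Woodbury identity, the game Riccati equation and its gain (Slutzky et al., 2026, Appendix A.2) take the form
$$P=Q+A^\top P(I+\Delta P)^{-1}A,\qquad K(Q;\gamma)=-R^{-1}B^\top P(I+\Delta P)^{-1}A.\tag{2}$$

**Fact 2** (Başar and Bernhard, 1995; Hassibi et al., 1999). Let $Q\succ0$. Then $\gamma>\gamma_\infty(Q)$ if and only if (2) has a solution $P\succeq0$ with $D^\top PD\prec\gamma^2I$ and $\rho((I+\Delta P)^{-1}A)<1$. This solution is unique, satisfies $P\succeq Q$, and is the one that defines $K(Q;\gamma)$.

We read (2) backwards, from $P$ to $Q$. For $\tau>0$ and $P\succ0$, put $Y=P^{-1}-\tau W$. Whenever $Y+G\succ0$, define $\Pi=(Y+G)^{-1}$ and
$$\mathcal Q_\tau(P)=P-A^\top\Pi A,\qquad\mathcal K_\tau(P)=-R^{-1}B^\top\Pi A,\qquad\mathcal F_\tau(P)=P^{-1}\Pi A.\tag{3}$$
We call these the *task*, *gain* and *closed loop* of the pair $(\tau,P)$, and abbreviate them to $Q,K,F$. They are smooth functions of the pair.

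**Definition 2.** A pair $(\tau,P)$ is:

- *admissible* if $Y\succeq0$ and $Y+G\succ0$;
- *semistable* if it is admissible, $Q\succ0$ and $\rho(F)\le1$;
- *strict* if it is semistable, $Y\succ0$ and $\rho(F)<1$;
- *critical* if it is semistable but not strict.

For $P\succ0$, the condition $D^\top PD\prec\gamma^2I$ is equivalent to $Y\succ0$. Fact 2 therefore says that $\tau<\tau_\infty(Q)$ exactly when $Q$ is the task of a strict pair $(\tau,P)$.

## B Proof of Lemma 1

Fix $Q\in\Theta$ and take $P,K,F$ from Fact 1. Comparison with the zero control gives $\|P\|_2\le1/(1-a^2)$. Hence $\|F\|_2\le a(1+\beta\|P\|_2)\le a\nu$.

Let $\mu=\beta/(1-a)$ and $V(x)=\|x\|_2^2+\mu x^\top Px$, so that $\|x\|_2^2\le V(x)\le\nu\|x\|_2^2$. By convexity,
$$\|Fx\|_2^2\le\frac{\|Ax\|_2^2}{a}+\frac{\|BKx\|_2^2}{1-a}\le a\|x\|_2^2+\mu\,x^\top K^\top RKx .$$
Since $K^\top RK+F^\top PF\preceq P$, we get $V(Fx)\le V(x)-(1-a)\|x\|_2^2$. Thus
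$$\|F^n\|_2^2\le\nu\,(1-(1-a)/\nu)^n .$$

Now take two tasks, indexed by $1$ and $2$. The identity
$$P_1(I+GP_1)^{-1}-P_2(I+GP_2)^{-1}=(I+P_1G)^{-1}(P_1-P_2)(I+GP_2)^{-1}$$
gives
$$\begin{aligned}P_1-P_2&=Q_1-Q_2+F_1^\top(P_1-P_2)F_2,\\ K_1-K_2&=-(R+B^\top P_1B)^{-1}B^\top(P_1-P_2)F_2 .\end{aligned}\tag{4}$$
Iterating the first line yields $\|P_1-P_2\|_F\le\frac{\nu^2}{1-a}\|Q_1-Q_2\|_F$. The second line multiplies this by at most $\|R^{-1}\|_2\|B\|_2\,a\nu$. ∎

## C Proof of Theorem 1

Appendix C.1 shows that critical pairs determine values of $K_{\rm safe}$. Appendix C.2 perturbs a pair along an eigenvector. Appendix C.3 constructs a pair whose closed-loop eigenvalues all lie on the unit circle, and Appendix C.4 concludes. Appendices C.1 and C.2 use neither Assumption 1 nor $A,B\ne0$.

### C.1 Certifying Values of the Safe Mapping

**Lemma 2.** Let $(\tau,P)$ be semistable with task $Q$. The iteration
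$$P_1=Q,\qquad P_{n+1}=Q+A^\top(P_n^{-1}+\Delta)^{-1}A$$
produces admissible pairs $(\tau,P_n)$ and increases to $P$. Moreover, $P\preceq P'$ for every admissible $(\tau',P')$ with $\tau'\ge\tau$ and $\mathcal Q_{\tau'}(P')\succeq Q$.

*Proof.* Take such a pair $(\tau',P')$; one example is $(\tau,P)$. We have $P_1\preceq P'$. If $P_n\preceq P'$, then $P_n^{-1}-\tau W\succeq P'^{-1}-\tau'W$. Hence $(\tau,P_n)$ is admissible and $P_{n+1}\preceq P'$.

The iteration is order-preserving and $P_2\succeq P_1$. So $P_n$ increases to a limit $P_-$ that has task $Q$ and lies below every such $P'$. It remains to show that $P_-=P$.

Put
$$\tilde A=AQ^{-1},\qquad M=P^{-1}+\Delta+AQ^{-1}A^\top\succ0,\qquad\Phi=M^{-1}\tilde A .$$
We have $M\Pi A=AQ^{-1}(Q+A^\top\Pi A)=\tilde AP$. Together with the Woodbury identity applied to $P=Q+A^\top\Pi A$, this gives
$$\Phi=PFP^{-1},\qquad P^{-1}=Q^{-1}-\tilde A^\top M^{-1}\tilde A.\tag{5}$$
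Let $Z=P_-^{-1}-P^{-1}\succeq0$. The second identity also holds for $P_-$, with $M+Z$ in place of $M$. Subtracting,
$$Z=\tilde A^\top\big(M^{-1}-(M+Z)^{-1}\big)\tilde A=\Phi^\top Z(I+M^{-1}Z)^{-1}\Phi .$$
Since $\rho(\Phi)\le1$, Lemma 8 gives $Z=0$. ∎

**Lemma 3.** Let $(\tau,P)$ be semistable with task $Q$ and gain $K$.

1. $K$ is stabilizing, $J(K;Q)\le1/\tau$, and $K(Q;\gamma)\to K$ as $\gamma\downarrow\tau^{-1/2}$.
2. If the pair is critical, then $\tau_\infty(Q)=\tau$, the gain $K$ is optimal, and $K_{\rm safe}(Q)=K$.

*Proof.* Given $x$ and $w$, put $p=\Pi Ax$ and $x_+=(A+BK)x+Dw$. By (3),
$$x_+=Yp+Dw,\qquad p^\top Yp=x^\top(P-Q-K^\top RK)x .$$
The matrix $T=[Y^{1/2},\sqrt\tau D]$ satisfies $TT^\top=P^{-1}$, so $T^\top PT$ is an orthogonal projection. Also, $x_+$ is the image under $T$ of $(Y^{1/2}p,\,w/\sqrt\tau)$. Hence
$$x_+^\top Px_+\le x^\top(P-Q-K^\top RK)x+\tau^{-1}\|w\|_2^2 .$$
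Taking $w=0$ shows that $K$ is stabilizing. Summing along a trajectory gives $J(K;Q)\le1/\tau$. Thus $\tau\le\tau_\infty(Q)$.

For $\sigma<\tau$, Fact 2 provides a strict pair $(\sigma,P_\sigma)$ with task $Q$. By Lemma 2, $P_\sigma$ is nondecreasing in $\sigma$ and bounded above by $P$. Its limit $P_-\preceq P$ as $\sigma\uparrow\tau$ is admissible at $\tau$ and has task $Q$. Lemma 2 then gives $P\preceq P_-$. So $P_\sigma\to P$, and the gains converge.

Finally, suppose $\tau<\tau_\infty(Q)$. Then some strict pair $(\tau,P')$ has task $Q$. Applying Lemma 2 in both directions gives $P=P'$, so $(\tau,P)$ is not critical. ∎

### C.2 Perturbing along a Critical Mode

For a pair in the domain of (3), define
$$N=P^{-1}\Pi=(I+\Delta P)^{-1},\qquad C=-N\Delta=P^{-1}\Pi P^{-1}-P^{-1}.$$
Then $N$ is invertible, $C$ is symmetric, and $F=NA$.

**Lemma 4.** Let $Z$ be symmetric, with $(\tau,P-Z)$ also in the domain of (3). Put $\hat Z=Z(I+CZ)^{-1}$. Then
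$$\begin{aligned}\mathcal F_\tau(P-Z)&=(I+CZ)^{-1}F,\\ \mathcal Q_\tau(P-Z)&=Q-Z+F^\top\hat ZF,\\ \mathcal K_\tau(P-Z)&=K+R^{-1}B^\top N^\top\hat ZF .\end{aligned}$$

*Proof.* Use primes for quantities at $P'=P-Z$. Since $I+\Delta P'=N^{-1}(I+CZ)$, the matrix $I+CZ$ is invertible and $N'=(I+CZ)^{-1}N$. Also,
$$\Pi-\Pi'=\Pi(P'^{-1}-P^{-1})\Pi'=N^\top ZN'=N^\top\hat ZN .$$
Substitute these into (3). ∎

**Lemma 5.** Let $(\tau,P)$ be semistable. Let $F^\top\eta=z\eta$ with $|z|=1$ and $\eta\ne0$, where $\eta$ is real if $z$ is. Put $L=\eta$ if $z$ is real, and $L=[\operatorname{Re}\eta,\operatorname{Im}\eta]$ otherwise. Let $E=LL^\top$.

1. $L$ has full column rank, and $L^\top F=\Psi L^\top$ for an orthogonal matrix $\Psi$ with spectrum $\{z,\bar z\}$.
2. As $t\to0$,
$$\mathcal Q_\tau(P-tE)=Q+O(t^2),\qquad \mathcal K_\tau(P-tE)=K+tR^{-1}B^\top N^\top L\Psi L^\top+O(t^2).$$
3. Let $C_t\to C$ as $t\downarrow0$. For small $t>0$, the spectrum of $(I+tC_tE)^{-1}F$ is that of $F$, except that the one or two eigenvalues belonging to $\Psi$ are replaced by points of the open unit disc.

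*Proof.* The first part follows by taking real and imaginary parts, since $\eta$ and $\bar\eta$ are independent when $z$ is not real. It gives $F^\top EF=E$, so the second part follows from Lemma 4.

For the third part, we first show that $\eta^*C\eta>0$. Let $\zeta=P^{-1}\eta$, so that $A^\top\Pi\zeta=zP\zeta$. By Cauchy–Schwarz and $A^\top\Pi A=P-Q\prec P$,
$$(\zeta^*P\zeta)^2=|\zeta^*A^\top\Pi\zeta|^2\le(\zeta^*A^\top\Pi A\zeta)(\zeta^*\Pi\zeta)<(\zeta^*P\zeta)(\zeta^*\Pi\zeta).$$
Hence $\operatorname{Tr}(L^\top CL)=\eta^*C\eta=\zeta^*(\Pi-P)\zeta>0$.

The subspace $\ker L^\top$ is $F$-invariant, and $(I+tC_tE)^{-1}F$ agrees with $F$ on it. On the quotient, this matrix acts as $(I+tL^\top C_tL)^{-1}\Psi$. The determinant of that block has modulus $1-t\,\eta^*C\eta+o(t)<1$. For small $t$, the block is either a scalar or has a nonreal conjugate pair of eigenvalues. In both cases its eigenvalues lie in the open unit disc. ∎

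### C.3 A Task of Maximal Determinant

**Lemma 6.** Under Assumption 1, for every large $\tau$ there is a critical pair $(\tau,P)$ such that $Y\succ0$, $\|Q\|_F=O(1/\tau)$, and $F$ is similar to an orthogonal matrix.

*Proof.* Consider the open set
$$\Omega=\{P\succ0:\ P^{-1}+\Delta\succ0,\ \mathcal Q_\tau(P)\succ0\}.$$
Take both Schur complements of $\begin{pmatrix}P&A^\top\\A&P^{-1}+\Delta\end{pmatrix}$. They show that $P\succ0$ belongs to $\Omega$ exactly when $S=P^{-1}$ satisfies
$$S-ASA^\top\succ\tau W-G.\tag{6}$$
Since $\rho(A)<1$, solving $S-ASA^\top=\tau W+I$ shows that $\Omega$ is nonempty.

Conjugating (6) by powers of $A$ and summing gives
$$S\succeq\sum_{n\ge0}A^n(\tau W-G)(A^\top)^n .$$
The rank condition in Assumption 1 makes $\sum_nA^nW(A^\top)^n$ positive definite. So there is $c>0$ such that $S\succeq c\tau I$ throughout $\Omega$, for all large $\tau$. As $A$ is invertible, (6) then gives $Y\succ ASA^\top-G\succeq I$ for large $\tau$. Thus, on $\Omega$,
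$$Y\succeq I,\qquad 0\prec Q\preceq P\preceq I/(c\tau).$$

Take a sequence in $\Omega$ along which $\det\mathcal Q_\tau(P)$ increases to its supremum. The tasks are bounded above and their determinants are bounded below. Hence $P\succeq Q\succeq\varepsilon I$ along the sequence, for some $\varepsilon>0$. Any limit point lies in $\Omega$ and is a maximizer.

By Lemma 4, the derivative of $\mathcal Q_\tau$ in the direction $Z$ is $Z-F^\top ZF$. At the maximizer, therefore, $\operatorname{Tr}\big(Q^{-1}(Z-F^\top ZF)\big)=0$ for every symmetric $Z$. That is,
$$Q^{-1}=FQ^{-1}F^\top .$$
So $Q^{1/2}FQ^{-1/2}$ is orthogonal, and the pair is critical. ∎

### C.4 Comparing the Lipschitz Constants

Take $(\tau,P)$ from Lemma 6, with $\tau$ large enough that $Q\in\Theta^\circ$. The matrix $F^\top$ is diagonalizable over $\mathbb C$, and all its eigenvalues have modulus one. Choose an eigenbasis in which real eigenvalues have real eigenvectors. Since $B^\top N^\top\ne0$, some member $\eta$ of this basis satisfies $B^\top N^\top\eta\ne0$.

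Apply Lemma 5 to $\eta$, and set $P_t=P-tE$ and $Q_t=\mathcal Q_\tau(P_t)$. For small $t>0$, the pair $(\tau,P_t)$ is admissible and $Q_t=Q+O(t^2)\in\Theta^\circ$. Its closed loop has all eigenvalues in the closed unit disc, and at least $m-2\ge1$ of them on the circle. So the pair is critical.

Lemma 3, applied to both pairs, gives
$$K_{\rm safe}(Q_t)-K_{\rm safe}(Q)=tR^{-1}B^\top N^\top L\,\Psi L^\top+O(t^2).$$
The coefficient of $t$ is nonzero, because $B^\top N^\top L\ne0$ and $\Psi L^\top$ has full row rank. This is a singularity of order $2$ at a task of norm $O(1/\tau)$. Lemma 1 completes the proof. ∎

## D Proof of Proposition 1

After an orthogonal change of basis, $A,B,D,R$ are diagonal, with entries $a_j,b_j,d_j,r_j$ and $a_1b_1d_1\ne0$. Put $g_j=b_j^2/r_j$.

For diagonal $Q\succ0$, equation (2) is invariant under conjugation by diagonal sign matrices. By uniqueness, the solution in Fact 2 is diagonal. Hence $\tau_\infty(Q)$ is the minimum of the scalar levels $\tau_{\infty,j}(q_j)$, and $K(Q;\gamma)$ is the diagonal matrix of scalar gains.

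Suppose $a_jd_j\ne0$, and for large $\tau$ set
$$p_j=\frac{1-|a_j|}{\tau d_j^2-g_j}.$$
Then $\Pi_j=p_j/|a_j|$, $Y_j=|a_j|/p_j-g_j>0$ and $|F_j|=1$. The scalar pair $(\tau,p_j)$ is therefore critical, with task and gain
$$q_j=(1-|a_j|)p_j,\qquad k_j=-\frac{\operatorname{sgn}(a_j)\,b_j}{r_j(1-|a_j|)}\,q_j.\tag{7}$$

**First part.** We may assume $d_2\ne0$. Choose a diagonal task as follows.

- Choose $q_1$ by (7).
- If $a_2\ne0$, choose $q_2$ by (7). If $a_2=0$, the scalar Riccati solution equals $q_2$, and we choose $q_2=1/(\tau d_2^2)$. In both cases $\tau_{\infty,2}(q_2)=\tau$.
- For $j\ge3$, choose $q_j\in(0,1/\tau)$ small enough that the zero gain shows $\tau_{\infty,j}(q_j)>\tau$.

For large $\tau$, this task lies in $\Theta^\circ$.

Now replace $p_1$ by $p_1-t$. By Lemma 5, the first scalar pair stays semistable, its task moves by $O(t^2)$, and its gain moves by at least $ct$. The second coordinate keeps the overall optimal level at $\tau$. By the first part of Lemma 3, the first entry of $K_{\rm safe}$ is the gain of the perturbed pair. The other entries exist by the same lemma, or are zero when $a_j=0$, and do not depend on $t$. This is a singularity of order $2$.

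**Second part.** As $\tau$ varies, (7) describes $K_{\rm safe}$ on an interval. So $\mathrm{Lip}(K_{\rm safe})\ge|b_1|/(r_1(1-|a_1|))$. Scalar LQR closed loops have modulus at most $|a_1|$, so (4) gives $\mathrm{Lip}(K_{\rm unsafe})\le|a_1b_1|/(r_1(1-a_1^2))$. The quotient of these bounds is $1+1/|a_1|$. ∎

## E Proof of Theorem 2

### E.1 A Singularity of Order $m$

**Step 1: a generic factorization.** Call a matrix *good* if its leading principal minors are nonzero and the following holds. Write it as $S_1\Lambda S_2$, with $S_1$ unit lower triangular, $\Lambda$ diagonal and $S_2$ unit upper triangular. It then equals $HU$, where
$$H=S_1|\Lambda|S_1^\top\succ0,\qquad U=S_1^{-\top}\operatorname{sgn}(\Lambda)S_2 .$$
The matrix $U$ is upper triangular with diagonal entries $\pm1$. We require it to be nonderogatory, meaning that it has one Jordan block per eigenvalue.

Good matrices form an open set, on which $H$ and $U$ are continuous. They also have full measure. To see this, fix $S_1$ and $\Lambda$. Then $S_2\mapsto U$ is an affine bijection onto the upper triangular matrices with diagonal $\operatorname{sgn}\Lambda$. Among these, the derogatory ones form an algebraic subset. It is a proper subset, since it omits bidiagonal matrices with nonzero superdiagonal entries. By Fubini's theorem the bad triples $(S_1,\Lambda,S_2)$ form a null set, and so does their image under the polynomial product map.

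**Step 2: a critical pair with closed loop $U$.** Let $W^{-1}A_0=H_0U_0$ be good, and let $A=sA_0$. For large $\tau$, the matrix $W_\tau=W-G/\tau$ is positive definite, and $W_\tau^{-1}A_0=H_\tau U_\tau$ is good. Set
$$P=\tau^{-1}(W_\tau^{-1}-sH_\tau).$$
Since $\Delta=-\tau W_\tau$, we have $I+\Delta P=sW_\tau H_\tau$. Hence
$$F=U_\tau,\qquad C=(\tau/s)H_\tau^{-1}\succ0 .$$

Let $\bar P=W^{-1}-sH_0$. As $\tau\to\infty$,
$$\tau P\to\bar P,\qquad Y/\tau\to\bar P^{-1}-W,\qquad\tau Q=\tau(P-A^\top PF)\to\bar P-sA_0^\top\bar PU_0 .$$
For every sufficiently small $s>0$, all three limits are positive definite. Fix such an $s$, and then fix a large $\tau$. The pair $(\tau,P)$ is critical, with $Y\succ0$ and $Q\in\Theta^\circ$.

The matrix $F$ has at most two Jordan blocks. If it has two, let $k$ be the larger size. If it has one, let $k=m-1$. In either case $m/2\le k\le m-1$. A Jordan chain of $F^\top$ gives $L\in\mathbb R^{m\times k}$ of rank $k$ with $L^\top F=\Psi L^\top$, where $\Psi$ is an upper triangular Jordan block with eigenvalue $\pm1$.

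**Step 3: the perturbation.** Let $\bar C=L^\top CL\succ0$. Consider the auxiliary LQR problem
$$\xi_{n+1}=\Psi\xi_n+\bar C^{1/2}v_n,\qquad\text{with cost}\quad\sum_n\big(t^{2k}\|\xi_n\|_2^2+\|v_n\|_2^2\big).$$
By Fact 1, its value matrix $Z_t$ satisfies
$$Z_t=t^{2k}I+\Psi^\top Z_t(I+\bar CZ_t)^{-1}\Psi,\qquad\rho\big((I+\bar CZ_t)^{-1}\Psi\big)<1 .$$
As $t\downarrow0$, the matrix $Z_t$ decreases to a limit, which is zero by Lemma 8.

Put $P_t=P-LZ_tL^\top$. In Lemma 4 we then have $\hat Z=LZ_t(I+\bar CZ_t)^{-1}L^\top$, so
$$Q_t:=\mathcal Q_\tau(P_t)=Q-t^{2k}LL^\top .$$
The new closed loop agrees with $F$ on $\ker L^\top\ne\{0\}$. On the quotient it acts as $(I+\bar CZ_t)^{-1}\Psi$. Thus $(\tau,P_t)$ is critical for small $t$. Since $B$, $N$ and $F$ are invertible, Lemmas 3 and 4 give
$$\|K_{\rm safe}(Q_t)-K_{\rm safe}(Q)\|_F\ge c\|Z_t\|_2 .$$

**Step 4: the size of $Z_t$.** Let $\varepsilon=e_k^\top Z_te_k>0$, and follow the optimal trajectory from $\xi_0=e_k$. Its control energy is at most $\varepsilon$. For $n\ge k$,
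$$\|\Psi^ne_k\|_2\ge\binom n{k-1}\ge c_1n^{k-1},\qquad\max_{j\le n}\|\Psi^j\bar C^{1/2}\|_2\le c_2n^{k-1}.$$
By Cauchy–Schwarz, $\|\xi_n\|_2\ge n^{k-1}(c_1-c_2\sqrt{n\varepsilon})$. This is at least $c_1n^{k-1}/2$ for $k\le n\le c_3/\varepsilon$.

Recall that $\varepsilon\to0$ as $t\downarrow0$. Summing the state cost over this range of $n$ gives $\varepsilon\ge c_4t^{2k}\varepsilon^{-(2k-1)}$ for small $t$. Hence $\|Z_t\|_2\ge\varepsilon\ge c_5t$. The singularity has order $2k\ge m$, and so also order $m$. ∎

### E.2 Hölder Continuity

**The optimal level.** For $Q\succ0$, we have $0<\|D^\top QD\|_2\le\gamma_\infty(Q)^2\le J(0;Q)<\infty$. If $Q'\preceq\lambda Q$ with $\lambda\ge1$, then $J(K;Q')\le\lambda J(K;Q)$ for all $K$. So $\tau_\infty$ is positive, finite and locally Lipschitz on positive definite tasks.

**Existence of the limit.** As $\sigma\uparrow\tau_\infty(Q)$, the strict solutions $P_\sigma$ increase by Lemma 2, and satisfy $P_\sigma\preceq(\sigma W)^{-1}$. They therefore converge to some $P$. The matrices $\Pi_\sigma=A^{-\top}(P_\sigma-Q)A^{-1}$ stay bounded, so $(\tau_\infty(Q),P)$ is semistable. Moreover,
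$$K_{\rm safe}(Q)=-R^{-1}B^\top A^{-\top}(P-Q).\tag{8}$$

**A common lower bound.** Let $Q_1,Q_2$ lie in a compact subset of $\Theta^\circ$, at a small distance $\delta>0$. Let $(\tau_1,P_1)$ and $(\tau_2,P_2)$ be their pairs. Put $Q_0=Q_1-\delta I$ and $\tau_0=\min\{\tau_1,\tau_2\}-\delta$. Then $Q_0\preceq Q_1,Q_2$ and $\tau_0<\tau_\infty(Q_0)$. Let $(\tau_0,P_0)$ be the strict pair with task $Q_0$. By Lemma 2,
$$Z_i:=P_0^{-1}-P_i^{-1}\succeq0\qquad(i=1,2).$$

For each of the three pairs, define $\tilde A,M,\Phi$ as in Lemma 2. We have $Q\preceq P\preceq(\tau W)^{-1}$ and $M\succeq AQ^{-1}A^\top$. So $P$, $M$, $\tilde A$ and their inverses are uniformly bounded.

**Reduction to polynomial roots.** By (5),
$$T:=M+\tilde A^\top M^{-1}\tilde A=Q^{-1}+\Delta+AQ^{-1}A^\top,$$
which depends only on $(\tau,Q)$. Direct multiplication gives
$$(I-z\Phi^\top)M(zI-\Phi)=zT-\tilde A-z^2\tilde A^\top .$$
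The determinant of the right side is a polynomial of degree $2m$. Its roots $z_j$ are the eigenvalues of $\Phi$ and their reciprocals. Since $\rho(\Phi)\le1$,
$$\det M=\frac{|\det\tilde A|}{|\det\Phi|}=|\det\tilde A|\prod_{j=1}^{2m}\max\{1,|z_j|\}.$$

The coefficients of the three polynomials differ by $O(\delta)$, and their leading coefficients are bounded away from zero. Fact 3 gives $\det M_0-\det M_i=O(\delta^{1/(2m)})$.

On the other hand, $M_0=M_i+Z_i+O(\delta)$, and
$$\det(M_i+Z_i)-\det M_i\ge\det M_i\cdot\operatorname{Tr}(M_i^{-1}Z_i)\ge c\|Z_i\|_2 .$$
Thus $Z_1,Z_2=O(\delta^{1/(2m)})$, and hence $P_1-P_2=O(\delta^{1/(2m)})$. Equation (8) gives the claim for small $\delta$. Boundedness of $K_{\rm safe}$ on the compact set handles larger $\delta$. ∎

## F Proof of Theorem 3

### F.1 Directions on Which All Optimal Gains Agree

**Lemma 7.** Let $D$ be invertible and let $(\tau,P)$ be critical. Put $\mathcal N=\ker((\tau W)^{-1}-P)$. Every optimal gain $K'$ for $Q$ agrees with $K$ on $\mathcal N+F\mathcal N$.

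*Proof.* Run the system from $x_0=x$ with $u_n=K'x_n$. Let $V(x)$ be the supremum, over horizons $h\ge1$ and disturbances, of
$$\sum_{n<h}\big(x_n^\top Qx_n+u_n^\top Ru_n-\tau^{-1}\|w_n\|_2^2\big).$$
The disturbance $D^{-1}x$ moves the state from $0$ to $x$ in one step, and $J(K';Q)=1/\tau$ by Lemma 3. Hence
$$x^\top Qx\le V(x)\le x^\top(\tau W)^{-1}x.\tag{9}$$

Suppose that $V(y)\ge y^\top\tilde Py$ for all $y$, where $(\tau,\tilde P)$ is admissible. Use tildes for the quantities of this pair. Given $x$, put $p=\tilde\Pi Ax$, $u=K'x$ and $w=\tau D^\top p$. The next state is
$$x_+=Ax+Bu+\tau Wp=\tilde Fx+B(K'-\tilde K)x .$$
Using $x_+^\top\tilde Px_+\ge2p^\top x_+-p^\top\tilde P^{-1}p$ and completing the square in $u$,
$$u^\top Ru-\tau^{-1}\|w\|_2^2+x_+^\top\tilde Px_+\ge x^\top A^\top\tilde\Pi Ax+\|R^{1/2}(K'-\tilde K)x\|_2^2 .$$
By definition, $V(x)$ is at least the first summand plus $V(x_+)$. Therefore
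$$V(x)\ge x^\top(Q+A^\top\tilde\Pi A)x+\|R^{1/2}(K'-\tilde K)x\|_2^2+\big(V(x_+)-x_+^\top\tilde Px_+\big).\tag{10}$$

By (9), (10) and induction, $V$ dominates the quadratic form of each iterate in Lemma 2. So $e(x):=V(x)-x^\top Px$ is nonnegative.

Now apply (10) with $\tilde P=P$. It shows that $e(x)=0$ implies $K'x=Kx$ and $e(Fx)=0$. By (9), $e$ vanishes on $\mathcal N$. Hence $K'=K$ on $\mathcal N$ and on $F\mathcal N$. ∎

### F.2 A Tilted Perturbation

**The base task.** Since $Q_\star\succ0$, we have $\rho(WG^{-1}A)>0$. Put $\tau=1/\rho(WG^{-1}A)$ and $P=(\tau W)^{-1}$. Then
$$Y=0,\qquad\Pi=G^{-1},\qquad F=\tau WG^{-1}A,\qquad K=-B^{-1}A,\qquad\mathcal Q_\tau(P)=Q_\star .$$
As $\rho(F)=1$, the pair is critical. In Lemma 7 we have $\mathcal N=\mathbb R^m$, so every optimal teacher satisfies $K'(Q_\star)=K$.

Apply Lemma 5 to an eigenvalue of modulus one, obtaining $L$, $\Psi$ and $E$. For small $t>0$, let $\sigma=(1-t^2)\tau$. The pair $(\sigma,(\sigma W)^{-1})$ has closed loop $(1-t^2)F$, and its matrix $C_t$ from Appendix C.2 tends to $C$. By Lemmas 4 and 5,
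$$\rho\big(\mathcal F_\sigma((\sigma W)^{-1}-tE)\big)\le1-t^2.\tag{11}$$

**The tilt.** Arbitrarily close to $L$ there are matrices $L'$ whose range is not $F^\top$-invariant. Otherwise, every vector near the first column of $L$ would be an eigenvector of $F^\top$. This is immediate when $L$ has one column. When it has two, the span of such a vector is the intersection of two nearby invariant planes, because $m\ge3$. An open set of eigenvectors forces $F$ to be scalar, contrary to the hypothesis.

By (11) and continuity, we can choose such a matrix $L_t$, with $\|L_t-L\|_2\le t$, so that
$$P_t:=(\sigma W)^{-1}-tL_tL_t^\top$$
has closed loop $F_t:=\mathcal F_\sigma(P_t)$ with $\rho(F_t)<1$. Since $(\sigma,P_t)=(\tau,P-tE)+O(t^2)$, Lemma 5 gives
$$\begin{aligned}Q_t&:=\mathcal Q_\sigma(P_t)=Q_\star+O(t^2),\\ K_t&:=\mathcal K_\sigma(P_t)=K+tR^{-1}B^\top N^\top L\Psi L^\top+O(t^2).\end{aligned}$$
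The pair $(\sigma,P_t)$ is admissible because $0\prec P_t\preceq(\sigma W)^{-1}$ and $G\succ0$. Its matrix $Y$ is singular because $\mathcal N_t:=\ker L_t^\top\ne\{0\}$. So the pair is critical.

**Conclusion.** By the choice of $L_t$, the subspace $\mathcal N_t$ is not $F$-invariant. We have
$$F_t=(1-t^2)(I+tC_tL_tL_t^\top)^{-1}F,$$
and $I+tC_tL_tL_t^\top$ fixes $\mathcal N_t$ pointwise. So $\mathcal N_t$ is not $F_t$-invariant either.

It follows that $\mathcal N_t+F_t\mathcal N_t$ contains a unit vector $y_t$ orthogonal to $\mathcal N_t$. This vector lies in the range of $L_t$, so $\|L^\top y_t\|_2$ is bounded away from zero as $t\downarrow0$.

By Lemma 7, $K'(Q_t)y_t=K_ty_t$. The matrix $R^{-1}B^\top N^\top L\Psi$ has full column rank, so
$$\|K'(Q_t)-K'(Q_\star)\|_F\ge\|(K_t-K)y_t\|_2\ge ct$$
for small $t$. This is a singularity of order $2$. ∎

## G Auxiliary Results

**Lemma 8.** Let $C\succ0$, $Z\succeq0$ and $\rho(\Phi)\le1$. If $Z=\Phi^\top Z(I+CZ)^{-1}\Phi$, then $Z=0$.

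*Proof.* Suppose $Z\ne0$, and write $Z=LL^\top$ with $L$ of full column rank. The equation becomes
$$LL^\top=\Phi^\top L(I+L^\top CL)^{-1}L^\top\Phi .$$
Comparing ranges gives $\Phi^\top L=L\Psi$ for a square matrix $\Psi$, whose eigenvalues are among those of $\Phi$. Then $I=\Psi(I+L^\top CL)^{-1}\Psi^\top$. Taking determinants yields $(\det\Psi)^2=\det(I+L^\top CL)>1$, which contradicts $\rho(\Phi)\le1$. ∎

**Fact 3** (Ostrowski, 1960). Consider two monic polynomials of degree $d$ whose coefficients lie in a fixed bounded set and differ by at most $\delta$. Their roots, counted with multiplicity, can be paired so that paired roots differ by $O(\delta^{1/d})$.
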